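\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Nin}{\mathcal{N}^{\mathit{in}}}

\title{A Short Proof of Submodularity for Time-Critical Influence Maximization with Time-Delayed Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-critical influence maximization asks for a few seeds in a social network that activate as many users as possible before a deadline. Chen, Lu, and Zhang proved that the objective is monotone and submodular in the Independent Cascade and Linear Threshold models with random meeting events, so that the greedy algorithm is a $(1-1/e)$-approximation. We give one short proof for both models. Once the coin flips are fixed, the probability that a node is active by a given step is a nonnegative combination of its seed indicator and such probabilities for earlier steps, truncated at $1$. The theorem follows by induction on the deadline. The proof uses neither an equivalence between threshold and live-edge processes nor any analysis of paths.
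\end{abstract}

\section{Introduction}\label{sec:intro}

In viral marketing, a company recruits a few users and relies on their contacts to spread a product further. Kempe, Kleinberg, and Tardos~\cite{KKT} showed that the expected number of adopters is a monotone submodular function of the recruited set in the Independent Cascade (IC) and Linear Threshold (LT) models. This is the property that justifies choosing seeds greedily.

A campaign may have a closing date, however, and two friends may not be in touch every day. Chen, Lu, and Zhang~\cite{CLZ} modeled this by adding a deadline and random \emph{meeting events} to IC and LT, and called the resulting models IC-M and LT-M. Their main result~\cite[Theorems 2 and 4]{CLZ} is that monotonicity and submodularity hold in both.

Their proof fixes the coin flips in advance and then has three parts. It defines reachability along paths whose lengths depend on the meeting times, and shows that the number of reachable nodes is submodular. It introduces an auxiliary process, LE-M, in which each node selects at most one incoming edge. Finally, it shows that LT-M and LE-M have the same distribution by comparing conditional activation probabilities from step to step.

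We also fix the coin flips, but we replace these three parts by a single identity that holds in both models (Lemma~\ref{lem:rec}). The identity comes from the fact that a node's outgoing edges cannot affect when that node is activated. It builds activation probabilities from sums, nonnegative multiples, and the map $x\mapsto\min\{1,x\}$, each of which preserves monotone submodularity. No conditioning on the history of the cascade is needed. The same proof covers the triggering set and login variants in~\cite{CLZ}.

\subsection{Related Work}\label{sec:related}

Sampling coins in advance, and the live-edge method on which~\cite{CLZ} builds, come from Kempe et al.~\cite{KKT}. Submodularity in other temporal models was studied by Liu et al.~\cite{Liu}, Gayraud et al.~\cite{GPT}, and Ohsaka et al.~\cite{Ohsaka}.

The closest work to ours is by Venkatramanan and Kumar~\cite{VK}. For LT without meetings, their Lemma~3.1 expresses the probability of activating a node at a given step linearly in terms of the network with that node deleted. Our Lemma~\ref{lem:rec} adapts their idea. To obtain submodularity of the final spread, they expand the recursion into self-avoiding paths of a Markov chain and prove a sequence of identities and inequalities for these path sums~\cite[Sections 4--5]{VK}. Our contribution is a cumulative, truncated form of the recursion. It holds for seeds and non-seeds alike, accommodates meetings and IC, and gives submodularity without being expanded. The fact that truncation preserves monotone submodularity is standard; we include its one-line proof.

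Chan and Ning~\cite{CN} use the independence of a node's threshold from the states of the nodes influencing it, in a non-progressive model on acyclic networks, and then pass to a random walk. For general threshold models, Mossel and Roch~\cite{MR} proved submodularity by a coupling, and Chen~\cite{Chen26} recently proved its higher-order analogues using signed triggering sets. These two theorems concern the spread at termination. We use none of these results.

\section{Time-Critical Influence Maximization under the IC-M and LT-M Models}\label{sec:main}

\subsection{Model and Problem Definition}

We recall the models of~\cite{CLZ}. Let $G=(V,E)$ be a finite directed graph, and let $\Nin(v)$ be the set of in-neighbors of $v$. Self-loops have no effect and are discarded. The nodes of a seed set $S\subseteq V$ are active at step $0$, and active nodes never become inactive. At each step $t\ge1$, for each edge $(u,v)$ with $u$ active and $v$ inactive at the end of step $t-1$, node $u$ \emph{meets} $v$ independently with probability $m(u,v)$.

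\begin{itemize}
\item In \emph{IC-M}, the first such meeting activates $v$ with probability $p(u,v)$, independently of everything else. Later meetings on that edge do nothing.
\item In \emph{LT-M}, the edges have weights $b(u,v)\ge0$ with $\sum_u b(u,v)\le1$ for each $v$. Each node draws an independent uniform threshold $\theta_v\in(0,1]$; excluding $0$ changes no probability. Node $v$ is activated at the first step by which the in-neighbors that have met it in this way have total weight at least $\theta_v$.
\end{itemize}

Let $A_t$ be the set of nodes active at the end of step $t$, and put $A_{-1}=\emptyset$. Given a deadline $\tau$ and a budget $k$, the problem is to maximize $\sigma_\tau(S)=\E|A_\tau|$ subject to $|S|\le k$.

\subsection{Properties of the IC-M and LT-M Models}\label{sec:proof}

A set function $g$ is \emph{monotone} if its marginal gains $g(S\cup\{x\})-g(S)$ are nonnegative. It is \emph{submodular} if, for each $x$, this gain is nonincreasing in $S\subseteq V\setminus\{x\}$.

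\begin{theorem}[Chen, Lu, and Zhang~\cite{CLZ}]\label{thm:main}
For every instance of IC-M or LT-M and every deadline $\tau\ge1$, the function $\sigma_\tau$ is monotone and submodular.
\end{theorem}

We first write the two models as one rule. Flip the meeting coins in advance for all edges and all steps $1,\dots,\tau$. In IC-M, also flip the success coin of each edge, and call its outcome $w(u,v)\in\{0,1\}$. In LT-M, put $w=b$. Give the nodes uniform thresholds in IC-M as well, although they will have no effect there. \emph{From now on the coins are fixed, and only the thresholds are random.}

Let $t_{uv}$ be the step just before the last meeting scheduled on $(u,v)$ in steps $1,\dots,t$, with $t_{uv}=-1$ if there is none. Thus $t_{uv}<t$, and some meeting scheduled by step $t$ comes after the activation of $u$ exactly when $u\in A_{t_{uv}}$. In both models, for $0\le t\le\tau$,
\begin{equation}\label{eq:rule}
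v\in A_t
\quad\Longleftrightarrow\quad
\ind{v\in S}+\sum_{u\in\Nin(v)}w(u,v)\,\ind{u\in A_{t_{uv}}}\ \ge\ \theta_v .
\end{equation}
Indeed, seeds always satisfy the inequality. For a node not yet active, the sum is the weight received so far in LT-M. In IC-M it is the number of successful attempts, which reaches $\theta_v$ exactly when it is nonzero. The sum never decreases with $t$, so the inequality persists after activation.

Call nonnegative weights $w$ \emph{admissible} if
\[
\text{(a) all weights lie in $\{0,1\}$,}\qquad\text{or}\qquad
\text{(b) $\textstyle\sum_u w(u,v)\le1$ for all $v$.}
\]
These are the weights that arise in IC-M and LT-M, respectively. Write $F_w(v,t;S)$ for the probability that $v\in A_t$ under weights $w$ and seed set $S$. Let $w^v$ be obtained from $w$ by setting the weights of all edges leaving $v$ to zero. If $w$ is admissible, so is $w^v$.

\begin{lemma}\label{lem:rec}
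For admissible $w$, every $v\in V$, every $S\subseteq V$, and $0\le t\le\tau$,
\begin{equation}\label{eq:rec}
F_w(v,t;S)=\min\Big\{1,\ \ind{v\in S}+\sum_{u\in\Nin(v)}w(u,v)\,F_{w^v}(u,t_{uv};S)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
If $v\in S$, both sides are $1$, so let $v\notin S$. The edges leaving $v$ contribute nothing until after $v$ is activated. Hence, for any thresholds, $v$ is activated at the same step (or not at all) under $w$ and under $w^v$.

Run the process under $w^v$, and let $Y$ be the sum in~\eqref{eq:rule}. No other node now depends on the state of $v$, so $Y$ is a function of the thresholds other than $\theta_v$. Since $\theta_v$ is uniform and independent of these,
\[
F_w(v,t;S)=\Pr[\theta_v\le Y]=\E\min\{1,Y\}=\min\{1,\E Y\}.
\]
The last equality holds in case (a) because the thresholds have no effect and $Y$ is constant, and in case (b) because $Y\le1$. Expanding $\E Y$ by linearity gives~\eqref{eq:rec}.
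\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Nonnegative linear combinations preserve monotone submodularity. So does passing from $g$ to $h=\min\{1,g\}$, because
\[
h(S\cup\{x\})-h(S)=\min\big\{1-h(S),\ g(S\cup\{x\})-g(S)\big\},
\]
and both entries on the right are nonnegative and nonincreasing in $S$.

We show by induction on $t$ that $F_w(v,t;\cdot)$ is monotone and submodular for all admissible $w$ and all $v$. For $t=-1$ it is zero. For $t\ge0$, Equation~\eqref{eq:rec} obtains it by the two operations above from $\ind{v\in S}$, which is monotone and submodular, and from functions covered by the induction hypothesis, since $t_{uv}<t$.

Finally, $\sigma_\tau(S)$ is the average of $\sum_v F_w(v,\tau;S)$ over the coin flips, whose distribution does not depend on $S$. This is again a nonnegative linear combination.
\end{proof}

\paragraph{Approximation Guarantees.}
Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $k\le|V|$. Nemhauser, Wolsey, and Fisher~\cite{NWF} proved that starting from $\emptyset$ and adding an element of largest marginal gain $k$ times yields a set of value at least $(1-1/e)\max_{|S|\le k}g(S)$. Since $\sigma_\tau(\emptyset)=0$, Theorem~\ref{thm:main} gives this guarantee in both models when $\sigma_\tau$ is evaluated exactly, as in~\cite{CLZ}.

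\paragraph{Generalizing to the Triggering Set Model.}
In the TS-M model, each node $v$ draws a set $T(v)\subseteq\Nin(v)$, and a non-seed is activated when it first meets a previously activated member of that set. Fix these sets together with the meetings, and put $w(u,v)=\ind{u\in T(v)}$. Then~\eqref{eq:rule} holds with weights of type (a), and the proof applies unchanged.

\section{Computing Influence in DAGs in the LT-M Model}\label{sec:dag}

The equivalence of LT-M and LE-M has a second use in~\cite{CLZ}: it gives the dynamic program behind the LDAG-M algorithm. That formula also follows from Lemma~\ref{lem:rec}. In this section probabilities are over both meetings and thresholds. Fix $S$, and let $ap(v,t)$ be the probability that $v$ is activated exactly at step $t$.

\begin{corollary}[{\cite[Theorem 7]{CLZ}}]
In LT-M on a directed acyclic graph, for $v\notin S$ and $1\le t\le\tau$,
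\[
ap(v,t)=\sum_{u\in\Nin(v)}b(u,v)\sum_{j=0}^{t-1}m(u,v)\big(1-m(u,v)\big)^j\,ap(u,t-1-j).
\]
\end{corollary}

\begin{proof}
By acyclicity, the state of an in-neighbor $u$ of $v$ depends neither on the edges leaving $v$ nor on the meetings on $(u,v)$. We may therefore replace $w^v$ by $w=b$ in~\eqref{eq:rec}. The truncation has no effect, as $v\notin S$. For $0\le j\le t-1$, we have $t_{uv}=t-1-j$ with probability $m(u,v)(1-m(u,v))^j$, and otherwise $t_{uv}=-1$. Averaging over the meetings gives
\[
\Pr[v\in A_t]=\sum_{u\in\Nin(v)}b(u,v)\sum_{j=0}^{t-1}m(u,v)\big(1-m(u,v)\big)^j\,\Pr[u\in A_{t-1-j}].
\]
Subtract the same identity for $t-1$, using $A_{-1}=\emptyset$.
\end{proof}

On graphs with cycles, the passage to $w^v$ is necessary. Take $S=\{s\}$, meetings at every step, and three edges with $b(s,v)=b(u,v)=\frac12$ and $b(v,u)=1$. Then $\Pr[v\in A_3]=\frac12$, whereas~\eqref{eq:rec} with $w$ in place of $w^v$ would give $\frac34$.

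\section{Conclusion and Discussions}

We have derived the submodularity theorem of Chen, Lu, and Zhang, on all graphs and for all parameters, from one recursion. For IC-M, the recursion is just~\eqref{eq:rule} rewritten with a minimum, and it makes delayed reachability unnecessary. The larger saving is for LT-M, where linearity of expectation at one node replaces the auxiliary process and its equivalence proof.

The live-edge method does give more information: it describes the joint distribution of the active nodes, which is useful for sampling algorithms. Theorem~\ref{thm:main} concerns only a sum of single-node probabilities, and our proof is shorter because it tracks only those.

\appendix
\section{Time-Critical Influence Maximization with Login Events}

The appendix of~\cite{CLZ} proves monotonicity and submodularity for three further models, IC-L, LT-L, and TS-L. In these, each node logs in at random steps $t\ge0$. A seed becomes active at its first login. Any other node receives influence at its logins from the in-neighbors activated at earlier steps, according to the IC, LT, or triggering rule.

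Fix the logins along with any success coins or triggering sets, and define $w$ as before. Schedule a meeting on $(u,v)$ at every step $t\ge1$ at which $v$ logs in. Let $r_v$ be the first login step of $v$, with $r_v=\infty$ if there is none by step $\tau$. Then~\eqref{eq:rule} holds with $\ind{v\in S}$ replaced by $\ind{v\in S}\,\ind{r_v\le t}$. Lemma~\ref{lem:rec} holds with the same replacement, the two cases in its proof being that this term is $1$ or $0$. The new term is still monotone and submodular in $S$, so the induction of Section~\ref{sec:proof} proves the result for all three models.

\end{document}
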